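# Fixed-Rank Relaxations of Max-Cut Are Hard on Square Grids and Other Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a planar graph, Max-Cut can be solved in polynomial time, and so can its semidefinite relaxation, to any prescribed accuracy. We show that the relaxations of every fixed rank in between are intractable. For each fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard under Turing reductions to approximate the optimal value of the rank-$k$ relaxation within $n^{1-\varepsilon}$ on the full $n$-vertex square grid with all weights $\pm1$. This establishes the worst-case hardness of finding ground states of the two-dimensional $\pm J$ XY and Heisenberg spin glasses in zero field. The proof shows that isolated defects in a rank-$k$ ferromagnet can simulate a rank-$(k-1)$ problem on any bipartite graph.

We also show that, for each fixed $k\ge2$, the exact decision problem is complete for the existential theory of the reals on planar graphs of maximum degree four with bounded positive integer weights. Unless $\mathrm{NP}=\exists\mathbb R$, the relaxation on planar graphs is therefore harder than Max-Cut on arbitrary graphs.

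**Key words.** Max-Cut, rank-two relaxation, vector spin glass, planar graphs, NP-hardness, existential theory of the reals.

**AMS subject classifications.** 90C27, 90C26, 68Q17, 82D30

## 1. Introduction

Burer, Monteiro and Zhang [4] proposed to relax Max-Cut with unit vectors in $\mathbb R^2$, in place of the vectors in $\mathbb R^n$ used by Goemans and Williamson [10]. Their heuristic remains one of the best in practice [5]. It does not supply an upper bound on the maximum cut. The global optimum of the rank-two relaxation would be such a bound, at least as tight as the semidefinite one, but the heuristic only finds local optima.

It is natural to ask whether the global optimum can be computed on the structured graphs to which the method is applied. Several test problems in [4] are two-dimensional toroidal grids with weights $\pm1$. On planar graphs, and on such grids, Max-Cut itself is polynomially solvable [3, 9, 11]. Thus rank one and unrestricted rank are both tractable. What happens at rank two?

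The same question arises in physics. On the square grid with weights $\pm1$, the problems of rank one, two and three are the ground-state problems of the $\pm J$ Ising, XY and Heisenberg spin glasses. Barahona [3] classified the Ising case in 1982: it is polynomial in the plane, and NP-hard in three dimensions or on planar graphs with a field. The two-dimensional XY problem is treated by heuristics, in the belief that it is not polynomial; see Weigel and Gingras [23]. We know of no earlier proof of this belief.

We prove it for every fixed rank $k\ge2$, assuming $\mathrm P\neq\mathrm{NP}$. The instances are full square grids with weights $\pm1$ and no field, and an additive error $n^{1-\varepsilon}$ is allowed. We also determine the complexity of exact optimization on planar graphs with bounded degrees and bounded integer weights. It is $\exists\mathbb R$-complete, that is, equivalent to deciding whether a system of polynomial equations has a real solution.

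On general graphs, hardness of fixed-rank problems has been studied by E.-Nagy, Laurent and Varvitsiotis [7], Kallaugher et al. [13], Piddock [18] and Heilman [12]. If one may choose the planar graph, NP-hardness at rank two is also easy. Erect a unit-weight triangle on each edge of a planar graph; all triangles can be minimized simultaneously exactly when the graph is 3-colorable. The full $\pm1$ grid is more difficult, because no edge can be deleted or strengthened. Gadgets cannot be isolated from one another, and their effects have long range.

Our reduction uses these long-range effects. In the picture due to Villain [22], a frustrated defect tilts the surrounding spins, and the directions of tilt behave as spins with one component fewer, interacting by a power law. We prove a quantitative form of this picture for one particular defect. We then show that chains of such defects can cross. Power-law interactions in the plane were used in a hardness proof for a different problem by Emmerich [6]. Our $\exists\mathbb R$-completeness proof borrows Kempe's reversor [15] from the theory of linkages, where universality and $\exists\mathbb R$-hardness are known [1, 14, 20]. It also uses the three-step swap familiar from planar circuits [17].

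Section 2 states the results. Section 3 analyzes one defect, and Section 4 computes the interaction of many. Section 5 proves hardness on the grid. Section 6 treats exact optimization, and Section 7 gives a further consequence and some open questions.

## 2. Max-Cut and Its Rank-$k$ Relaxations

For a graph $(V,E)$ with weights $w$, let

$$F_k(w)=\min\Big\{f(v)=\sum_{xy\in E}w_{xy}\,v_x\cdot v_y\ :\ v_x\in\mathbb R^k,\ |v_x|=1\Big\}.\tag{2.1}$$

The maximum cut has weight $\frac12(\sum_E w_{xy}-F_1(w))$. For $k=|V|$, problem (2.1) is the semidefinite relaxation. For $k=2$ it is the problem of minimizing $\sum w_{xy}\cos(\theta_x-\theta_y)$ studied in [4].

**Theorem 2.1.** *Fix $k\ge2$ and $\varepsilon>0$. Given weights $w_{xy}\in\{-1,+1\}$ on all edges of a square grid with $n$ vertices, it is NP-hard, under polynomial-time Turing reductions, to compute $F_k(w)$ within additive error $n^{1-\varepsilon}$. The same holds for toroidal square grids.*

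The exponent cannot be raised to one. Cut the grid into blocks of side about $\ell=(\log n)^{1/3}$ and search each block over a $1/\ell$-net of the sphere. This takes polynomial time and has error $O(n/\ell)$.

**Theorem 2.2.** *There is an absolute constant $W$ with the following property. Let $\mathcal P$ be the class of planar graphs of maximum degree four with weights in $\{1,\dots,W\}$, and fix $k\ge2$.*

*(a) Given a graph in $\mathcal P$ and a rational number $b$, deciding whether $F_k(w)\le b$ is $\exists\mathbb R$-complete.*

*(b) Let $X\subset\mathbb R^d$ be a nonempty compact set defined by polynomial equations with integer coefficients. There are a graph in $\mathcal P$, vertices $o,o',1,\dots,d$, and a rational $\delta>0$ such that the map*

$$v\mapsto\Big(\frac1\delta\Big(\frac{v_j\cdot v_{o'}}{1+v_j\cdot v_o}-1\Big)\Big)_{j=1}^d$$

*takes the set of global minimizers of (2.1) onto $X$.*

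## 3. A Single Defect

We identify $\mathbb Z^2$ with the Gaussian integers and write $\langle x\rangle=1+|x|$. Let $\nabla g$ denote the difference of $g$ along an edge, and put

$$\Delta g(x)=\sum_{y\sim x}(g(x)-g(y)),\qquad \mathcal E(g,h)=\sum_{\text{edges}}\nabla g\cdot\nabla h,\qquad \mathcal E(g)=\mathcal E(g,g).$$

A subscript on $\mathcal E$ restricts the sum to the edges inside a set. Let $\Lambda_\rho=\{-\rho,\dots,\rho\}^2$.

All edges will have weight $-1$ except at defects. A *defect at $p$* gives weight $+1$ to the two vertical edges at $p$.

The lattice Green function $G$ satisfies $\Delta G=\delta_0$ and has the symmetries of the lattice. We use its expansion [8, 16]

$$G(x)=-\frac1{2\pi}\log|x|+\text{const}+G_2(x)+G_4(x)+O(|x|^{-5}),\tag{3.1}$$

where $G_j$ is smooth on $\mathbb R^2\setminus\{0\}$ and homogeneous of degree $-j$.

Call a function on $\mathbb Z^2$ *quadrupolar* if it is even in each coordinate and changes sign when the coordinates are exchanged.

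**Lemma 3.1.** *Let $\mu=O(\langle x\rangle^{-6})$ be quadrupolar, and let $m=\frac14\sum_x\mu(x)(x_1^2-x_2^2)$. Then*

$$(G*\mu)(z)=\frac m\pi\operatorname{Re}z^{-2}+O(|z|^{-3}).$$

*If moreover $\mu=O(\langle x\rangle^{-8})$, then*

$$(G*\mu*\mu)(z)=\frac{12m^2}\pi\operatorname{Re}z^{-4}+O(|z|^{-5}).$$

*Proof.* For $|x|\le|z|/2$, expand the smooth terms of $G(z-x)$ about $z$. The moments of $\mu$ of order less than two vanish, and the second-order term is the operator $m(\partial_1^2-\partial_2^2)$. The remainder is $O(|z|^{-3})$, since $\sum|\mu(x)||x|^3<\infty$. The range $|x|>|z|/2$ contributes $O(|z|^{-4}\log|z|)$, both to the convolution and to the Taylor terms.

In the second case $\mu*\mu=O(\langle x\rangle^{-8})$. Its moments of order less than four vanish, its fourth-order term is $m^2(\partial_1^2-\partial_2^2)^2$, and its fifth absolute moment is finite. The outer range contributes $O(|z|^{-6}\log|z|)$.

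Applying the two operators to (3.1) gives the formulas. □

Let $B$ be the symmetric matrix whose only nonzero entries are $B_{0,\pm i}=B_{\pm i,0}=2$. The off-diagonal entries of $\Delta+B$ are the weights for one defect at the origin.

**Proposition 3.2.** *There are functions $a,b$ and $\lambda\ge0$ on $\mathbb Z^2$, and a constant $\kappa>0$, with the following properties.*

*(i) We have $a^2+b^2=1$, $a(0)=0$, $b(0)=1$, and $a>0$ off the origin. Also $a(1)=a(i)$ and $b(1)=-b(i)>0$.*

*(ii) With $U=B-\operatorname{Diag}(\lambda)$, we have $(\Delta+U)a=(\Delta+U)b=0$.*

*(iii) The functions $b$, $\nabla b$, $a-1$, $\nabla a$ and $\lambda$ are $O(\langle x\rangle^{-s})$ with $s=2,3,4,5,6$, respectively.*

*(iv) Writing $g_z=g(\cdot-z)$, we have*

$$\mathcal E(b,b_z)=\kappa\operatorname{Re}z^{-4}+O(|z|^{-5}),\qquad |\mathcal E(a,b_z)|+|\mathcal E(a,a_z)|=O(|z|^{-5}).$$

*Proof.* Let $\Omega=\{x:x_1>|x_2|\}$ and $\Omega_\rho=\Omega\cap\Lambda_\rho$. Fix $\phi(0)=\pi/2$, and $\phi=0$ at all other points outside $\Omega_\rho$. Minimize the sum of $1-\cos\nabla\phi$ over the edges meeting $\Omega_\rho$, subject to $0\le\phi\le\pi/2$. At each $x\in\Omega_\rho$, a minimizer satisfies

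$$\sum_{y\sim x}\sin(\phi(x)-\phi(y))=0.\tag{3.2}$$

This holds even at the bounds. If $\phi(x)=0$, the sum is nonpositive term by term and nonnegative by optimality. The case $\phi(x)=\pi/2$ is symmetric.

For $s,t\in[0,\pi/2]$,

$$\tan\frac t2-\tan\frac s2=\frac{\sin\frac{t-s}2}{\cos\frac s2\cos\frac t2}\ \ge\ \frac{\sin(t-s)}{2\cos^2\frac s2},$$

because $\cos\frac s2-\cos\frac{t-s}2\cos\frac t2=\sin\frac t2\sin\frac{t-s}2$. Together with (3.2), this gives $\Delta\tan(\phi/2)\le0$ on $\Omega_\rho$.

Let $\Gamma=G*(\delta_1+\delta_{-1}-\delta_i-\delta_{-i})$. This function vanishes on the diagonals and is $O(\langle x\rangle^{-2})$. It is nonnegative on $\Omega$ by the maximum principle, and $\Gamma+\delta_0$ is harmonic there. A second use of the maximum principle gives $\tan(\phi/2)\le\Gamma$ on $\Omega_\rho$.

Let $\rho\to\infty$ along a pointwise convergent subsequence. The limit solves (3.2) on $\Omega$ and is $O(\langle x\rangle^{-2})$. Equation (3.2) shows that $\phi(1)>0$. It also shows that $\phi<\pi/2$ on $\Omega$, since the value $\pi/2$ would propagate to a diagonal.

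Extend $\phi$ from $\Omega$ to $\mathbb Z^2\setminus\{0\}$ with quadrupolar symmetry, keep $\phi(0)=\pi/2$, and put $u=(a,b)=(\cos\phi,\sin\phi)$. At every $x$, the vector $-\sum_yw_{xy}u(y)$ is parallel to $u(x)$. This follows from (3.2) in the four sectors, and from symmetry on the diagonals and at the origin. Write this vector as $(4-\lambda(x))u(x)$. Then $\lambda\ge0$, and (i) and (ii) hold.

For $|x|>1$ we have $\lambda(x)=\sum_{y\sim x}(1-\cos(\phi(x)-\phi(y)))$, so $\lambda=O(\langle x\rangle^{-4})$. Hence the quadrupolar function $\mu=\Delta(b-\delta_0)$ is $O(\langle x\rangle^{-6})$. On $\Omega$ it equals $\lambda b+\delta_1$, so its moment $m$ is positive.

The difference of $b-\delta_0$ and $G*\mu$ is harmonic and tends to zero, so it vanishes. Lemma 3.1 now gives $\nabla b=O(\langle x\rangle^{-3})$. The same bound holds for $\nabla\phi$, which proves (iii). It follows that $\mu=O(\langle x\rangle^{-8})$. For $|z|>1$,

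$$\mathcal E(b,b_z)=(G*\mu*\mu)(z)+2\mu(z),$$

and the first part of (iv) holds with $\kappa=12m^2/\pi$.

Finally, let $g$ be $a$ or $b$. Then $\Delta g=O(\langle x\rangle^{-6})$ has sum zero, so

$$\mathcal E(a,g_z)=\sum_x\big(a(z+x)-a(z)\big)\Delta g(x).$$

The terms with $|x|\le|z|/2$ total $O(|z|^{-5})$, by the bound on $\nabla a$. The others total $O(|z|^{-6})$, because $a-1$ is summable and $a(z)-1=O(|z|^{-4})$. □

The next lemma expresses the stability of the defect.

**Lemma 3.3.** *There are $c\in(0,1)$ and $\rho_0$ such that*

$$\sum_{x\in\Lambda_\rho}\lambda(x)\eta(x)^2\le(1-c)\,\mathcal E_{\Lambda_\rho}(\eta)$$

*whenever $\rho\ge\rho_0$, $\eta(0)=0$ and $\eta(1)+\eta(i)=0$.*

*Proof.* Otherwise there are $\rho_j\to\infty$ and admissible functions $\eta_j$ of energy one with $\sum\lambda\eta_j^2\ge1-1/j$. By Cauchy–Schwarz along a path, $\eta_j(x)^2\le|x_1|+|x_2|$. By dominated convergence, a pointwise subsequential limit $\eta$ satisfies $\mathcal E(\eta)\le1\le\sum\lambda\eta^2$.

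Off the origin we have $\Delta a=\lambda a$. Define $\eta^2/a$ to be zero at the origin. Summation by parts, justified by Proposition 3.2(iii), gives

$$\mathcal E(\eta)-\sum\lambda\eta^2=\mathcal E(\eta)-\mathcal E(a,\eta^2/a)=\sum_{xy\not\ni0}a(x)a(y)\Big(\frac{\eta(x)}{a(x)}-\frac{\eta(y)}{a(y)}\Big)^2 .$$

Thus $\eta$ is a multiple of $a$. The condition $\eta(1)+\eta(i)=0$ forces $\eta=0$, a contradiction. □

## 4. The Interaction of Distant Defects

For distinct Gaussian integers $z_1,\dots,z_N$ and $r\ge1$, define

$$\Phi_r(z)=\max\Big\{\sum_{j<l}\operatorname{Re}\big[(z_j-z_l)^{-4}\big]\,\sigma_j\cdot\sigma_l\ :\ \sigma_j\in\mathbb R^r,\ |\sigma_j|=1\Big\}.$$

Let $E_0=\frac12\sum_x\lambda(x)$.

**Theorem 4.1.** *For each $k\ge2$ there is a constant $C$ such that the following holds. Let $Z\ge\max(2,N,|z_1|,\dots,|z_N|)$, and let $R\ge CZ^C$ be an integer. Place defects at $p_j=Rz_j$ in the grid $\Lambda=\Lambda_{R^3}$, with edge set $E$. Then*

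$$\big|F_k(w)+|E|-NE_0+\kappa R^{-4}\Phi_{k-1}(z)\big|\le CZ^CR^{-5}.$$

*Proof.* In this proof $O^*$ hides a constant times a fixed power of $Z$, and sums and energies are taken over $\Lambda$. Let $a_j,b_j,\lambda_j,U_j$ be the translates of $a,b,\lambda,U$ to $p_j$. Let $\Delta_\Lambda$ be the Laplacian of the finite grid, and put

$$\mathcal S=\Delta_\Lambda+\sum_jU_j,\qquad \mathcal S[g]=\langle g,\mathcal Sg\rangle .$$

For unit vectors $v_x$,

$$f(v)=-|E|+\tfrac12\sum_j\sum_{x\in\Lambda}\lambda_j(x)+\tfrac12\mathcal S[v].\tag{4.1}$$

The middle term is $NE_0+O^*(R^{-12})$. It remains to minimize $\mathcal S[v]$.

*An identity.* Let $g:\Lambda\to\mathbb R^k$ have supremum norm $O^*(1)$, and let $\alpha_j,\beta_j\in\mathbb R^k$ have length $O(1)$. Set

$$s_j=\alpha_j(a_j-1)+\beta_jb_j,\qquad h=g-\sum_js_j,\qquad \psi_j=\sum_{l\ne j}s_l,$$

$$u_j=\alpha_j+s_j,\qquad \eta_j=g-u_j=h+\psi_j-\alpha_j .$$

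By Proposition 3.2, $(\Delta_\Lambda+U_j)u_j$ vanishes in the interior of $\Lambda$. It is $O(R^{-9})$ at each of the $O(R^3)$ boundary points. Hence

$$\begin{aligned}\langle g,U_jg\rangle&=\langle U_ju_j,u_j+2\eta_j\rangle+\langle\eta_j,U_j\eta_j\rangle\\&=-\mathcal E(s_j,s_j+2h+2\psi_j)+\langle\eta_j,U_j\eta_j\rangle+O^*(R^{-6}).\end{aligned}$$

Sum over $j$ and add $\mathcal E(g)=\mathcal E(h+\sum s_j)$. The energy terms reduce to $\mathcal E(h)-\sum_{j\ne l}\mathcal E(s_j,s_l)$. Edges outside $\Lambda$ would contribute only $O(R^{-12})$ to $\mathcal E(s_j,s_l)$, so Proposition 3.2(iv) gives

$$\mathcal S[g]=\mathcal E(h)+\sum_j\langle\eta_j,U_j\eta_j\rangle-\frac{2\kappa}{R^4}\sum_{j<l}\operatorname{Re}\big[(z_j-z_l)^{-4}\big]\beta_j\cdot\beta_l+O^*(R^{-5}).\tag{4.2}$$

Within distance $R/2$ of $p_j$ we have $\psi_j=O^*(R^{-2})$ and $\nabla\psi_j=O^*(R^{-3})$. Also $\|\psi_j\|_2=O^*(1)$. Splitting the sum at distance $R/2$, we obtain

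$$\sum_x\langle x-p_j\rangle^{-6}\,|\psi_j(x)-\psi_j(p_j)|^2=O^*(R^{-6}).\tag{4.3}$$

*The upper bound.* Fix a unit vector $\nu$, and let unit vectors $\sigma_j\perp\nu$ attain $\Phi_{k-1}(z)$. Choose

$$t_j=\sum_{l\ne j}b_l(p_j)\sigma_l,\qquad\alpha_j=\nu+t_j,\qquad\beta_j=\sigma_j-(\sigma_j\cdot t_j)\nu,\qquad g=\nu+\sum_js_j .$$

Then $h$ is constant, $t_j=O^*(R^{-2})$ and $\eta_j=\psi_j-t_j$. Moreover $\psi_j(p_j)-t_j=O^*(R^{-4})$. By (4.3), both $\langle\eta_j,U_j\eta_j\rangle$ and $\|U_j\eta_j\|_2^2$ are $O^*(R^{-6})$. Apart from the boundary terms above, $\mathcal Sg=\sum_jU_j\eta_j$. Therefore

$$\mathcal S[g]=-2\kappa R^{-4}\Phi_{k-1}(z)+O^*(R^{-5}),\qquad\|\mathcal Sg\|_2=O^*(R^{-3}).$$

We must still normalize $g$. Since $\alpha_j\cdot\beta_j=0$,

$$|g|^2-1=\sum_j(|\beta_j|^2-|\alpha_j|^2)b_j^2+2\sum_{j<l}\big[s_j\cdot s_l-b_l(p_j)\,\sigma_l\cdot s_j-b_j(p_l)\,\sigma_j\cdot s_l\big].$$

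The first sum has $\ell^2$-norm $O^*(R^{-4})$. The bracket is $O^*(R^{-3}\langle x-p_j\rangle^{-1})$ within distance $R/2$ of $p_j$, and similarly near $p_l$. Elsewhere it is $O(R^{-2})(|s_j|+|s_l|)$, which has $\ell^2$-norm $O(R^{-3})$ on that region.

Thus $g$ never vanishes, and $\zeta=g/|g|-g$ satisfies $\|\zeta\|_2=O^*(R^{-3}\sqrt{\log R})$. Since $\mathcal S$ has operator norm $O^*(1)$, expanding $\mathcal S[g+\zeta]$ gives

$$\mathcal S[g/|g|]=-2\kappa R^{-4}\Phi_{k-1}(z)+O^*(R^{-5}).\tag{4.4}$$

*The lower bound.* Now let $g=v$ be a global minimizer, and choose

$$\beta_j=v(p_j),\qquad\alpha_j=\frac{v(p_j+1)+v(p_j+i)}{2a(1)} .$$

Then $\eta_j(p_j)=0$ and $\eta_j(p_j+1)+\eta_j(p_j+i)=0$. In particular,

$$\langle\eta_j,U_j\eta_j\rangle=-\sum\lambda_j|\eta_j|^2,\qquad \eta_j=\big(h-h(p_j)\big)+\big(\psi_j-\psi_j(p_j)\big).$$

Let $\rho=\lceil\sqrt R\,\rceil$ and $Q_j=p_j+\Lambda_\rho$. These boxes are disjoint. Applying Lemma 3.3 to each coordinate,

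$$\sum_{Q_j}\lambda_j|\eta_j|^2\le(1-c)\big[(1+c)\mathcal E_{Q_j}(h)+(1+c^{-1})\mathcal E_{Q_j}(\psi_j)\big]\le(1-c^2)\mathcal E_{Q_j}(h)+O^*(R^{-5}).$$

Outside $Q_j$ we use (4.3) and $|h(x)-h(p_j)|^2\le2|x-p_j|\,\mathcal E(h)$. They bound the rest of the sum by $O(\rho^{-3})\mathcal E(h)+O^*(R^{-6})$. For $C$ large, (4.2) therefore yields

$$\mathcal S[v]\ge\frac{c^2}2\mathcal E(h)-\frac{2\kappa}{R^4}\sum_{j<l}\operatorname{Re}\big[(z_j-z_l)^{-4}\big]\beta_j\cdot\beta_l-O^*(R^{-5}).\tag{4.5}$$

Comparison with (4.4) shows that $\mathcal E(h)=O^*(R^{-4})$.

It remains to show that the unit vectors $\beta_j$ lie close to a common hyperplane. The unit vectors $v(p_j+1)$ and $v(p_j+i)$ equal $a(1)\alpha_j\pm b(1)\beta_j+O^*(R^{-2})$. Hence

$$\alpha_j\cdot\beta_j=O^*(R^{-2}),\qquad|\alpha_j|=1+O^*(R^{-2}).$$

Also $\alpha_j=h(p_j)+\psi_j(p_j)$, so the bound on $\mathcal E(h)$ gives $|\alpha_j-\alpha_1|=O^*(R^{-3/2})$. Each $\beta_j$ is therefore within $O^*(R^{-3/2})$ of a unit vector orthogonal to $\alpha_1$. By (4.5),

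$$\mathcal S[v]\ge-2\kappa R^{-4}\Phi_{k-1}(z)-O^*(R^{-5}).$$

With (4.1) and (4.4), this proves the theorem. □

## 5. Hardness on the Square Grid

We next show that $\Phi_r$ is hard to compute. For an integer $M\times M$ matrix $A$, let

$$\mathrm{OPT}_r(A)=\max\sum_{s,t}A_{st}\,u_s\cdot u'_t,$$

where $u_s,u'_t$ range over unit vectors in $\mathbb R^r$. Results like the following are standard, and we include a proof of the form we need.

**Lemma 5.1.** *For each $r\ge1$ there is $\gamma_r>0$ such that computing $\mathrm{OPT}_r(A)$ within $\gamma_r$ is NP-hard, even when $A$ is written in unary.*

*Proof.* We reduce from positive one-in-three satisfiability [21]. Introduce unit vectors $e_1,\dots,e_r$, and a unit vector $x_j$ for each variable. For each pair $(u,u')$ of the form $(e_s,e_t)$ with $s<t$, or $(x_j,e_t)$ with $t\ge2$, impose $3u+4u'=5y$ with a new unit vector $y$. For each clause $\{j,l,m\}$, impose $x_j+x_l+x_m+e_1=0$.

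A satisfying assignment gives an exact solution. Conversely, suppose that all residuals have length at most $\gamma$. Then each listed pair has inner product $O(\gamma)$, so each $x_j$ is within $O_r(\gamma)$ of $\pm e_1$. If $\gamma$ is a small enough constant, these signs satisfy all clauses.

Write the sum of squared residuals as $\sum Y_{st}u_s\cdot u_t$, and let $A=(\operatorname{tr}Y)I-Y$. Since $A$ is positive semidefinite, $\mathrm{OPT}_r(A)$ is attained with $u'=u$. It therefore equals $M\operatorname{tr}Y$ minus the least sum of squared residuals. □

**Proposition 5.2.** *Fix $r\ge1$ and $\gamma>0$. Given $A\ne0$ in unary, one can construct in polynomial time distinct Gaussian integers $z_1,\dots,z_N$ of polynomial magnitude, a rational number $\Psi_0$, and a positive integer $q$ of polynomial magnitude, such that*

$$\big|q\,(4\Phi_r(z)-\Psi_0)-\mathrm{OPT}_r(A)\big|\le\gamma .$$

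*Proof.* We construct points for the kernel $J(z)=-\operatorname{Re}z^{-4}$. Multiplying all points by $1+i$ at the end turns $\sum J\,\sigma\cdot\sigma'$ into four times the objective defining $\Phi_r$.

Let $A_*=\max|A_{st}|$. In this proof $O^*$ hides a constant times a fixed power of $MA_*$. Let $P$ be an even integer exceeding a sufficiently large polynomial in $MA_*$, and put

$$K=P^{32},\qquad D=P^4K,\qquad H=P^5K.$$

*The construction.* There are $2M$ clusters, called rows and columns. For $1\le s,t\le M$, the *spines* of row $s$ and column $t$ are

$$\{x+i(sH+K/2):0\le x\le(M+1)H\},\qquad\{tH+iKy:0\le y\le(M+1)P^5\},$$

with $x,y$ integers. Their spacings are $\ell=1$ and $\ell=K$, respectively. Each spine has an odd number of points. Give them alternating signs $\epsilon_x$, positive at the two ends.

For each $A_{st}\neq0$, let $d=D(A_*/|A_{st}|)^{1/4}$, so that $D\le d\le H/4$. Add two *leaves* near the crossing of row $s$ and column $t$:

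- The row leaf lies one unit above a spine point at distance $d+O(1)$ to the right of the crossing.
- The column leaf lies $K$ units to the right of a spine point at distance $d+O(K)$ above the crossing.

Each leaf has the sign opposite to that of its base point. Choose the base point in the row so that the product of the two leaf signs is the sign of $A_{st}$. The two leaves $x,y$ differ by $d(1-i)+O(K)$, so

$$\epsilon_x\epsilon_yJ(x-y)=\frac{A_{st}}{q}+O(KD^{-5}),\qquad q=4A_*D^4.\tag{5.1}$$

Each cluster is a tree, with $O^*(H)$ points for a row and $O^*(P^5)$ for a column. Put $\tau_x=\epsilon_x\sigma_x$ and $\tilde J_{xy}=\epsilon_x\epsilon_yJ(x-y)$. Let $\Psi_0$ be the sum of $\tilde J_{xy}$ over pairs in the same cluster.

*Stiffness of a cluster.* We claim that within each cluster

$$\sum_{\{x,y\}}\tilde J_{xy}|\tau_x-\tau_y|^2\ge\frac1{10\,\ell^4}\sum_{\text{tree edges}}|\nabla\tau|^2.\tag{5.2}$$

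Rescale so that $\ell=1$. Tree edges have $\tilde J=1$. Spine pairs at odd distance have $\tilde J>0$, and so does a leaf paired with a neighbor of its base.

For every other pair, bound $|\tau_x-\tau_y|^2$ by the length of the tree path times the sum of $|\nabla\tau|^2$ along it. Spine pairs then subtract from a given edge at most $\sum_{j\text{ even}}j^{-2}<0.42$. Pairs consisting of one fixed leaf and a spine point subtract at most

$$2\sum_{j\ge2}\frac{j+1}{(j^2+1)^2}<0.42 .$$

At most one leaf lies within $P^5/4$ steps of the edge. All remaining pairs subtract $O^*(P^{-10})$. This proves (5.2).

*The field of a cluster.* For a cluster $\mathcal C$, put $V_{\mathcal C}(z)=\sum_{x\in\mathcal C}\epsilon_xJ(z-x)$. Call leaves and spine ends *special*. An alternating sum along a spine, with its two ends given weight $\frac12$, is half a sum of second differences over consecutive intervals. The second derivatives of $J$ are $O(|z|^{-6})$. Hence

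$$V_{\mathcal C}(z)=\sum_{x\text{ special}}c_xJ(z-x)+O\big(\ell\operatorname{dist}(z,\text{spine segment})^{-5}\big),\tag{5.3}$$

where $c_x=\epsilon_x$ for a leaf and $c_x=\frac12$ for an end.

The construction has the following separations:

- Two rows, or two columns, are at least $H/2$ apart.
- A column point is at least $K/2$ from every row spine.
- A special point is at least $D/2$ from every other cluster.
- Special points of different clusters are at least $H/2$ apart, except for the pairs in (5.1).

Suppose first that $\tau$ is constant on each cluster. The coupling between two clusters is then $\sum_{y\in\mathcal C'}\epsilon_yV_{\mathcal C}(y)$. Apply (5.3) to $\mathcal C$, and then to $\mathcal C'$ at the special points of $\mathcal C$. For two rows or two columns, the coupling is $O^*(H^{-4})$. When $\mathcal C$ is row $s$ and $\mathcal C'$ is column $t$, it is

$$A_{st}/q+O^*(P^5K^{-5}+KD^{-5}+H^{-4}).$$

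The maximum over these rigid configurations is therefore

$$\Psi_0+\mathrm{OPT}_r(A)/q+O^*(D^{-4}P^{-1}).\tag{5.4}$$

*Deformations gain little.* For general $\tau$, choose a root in each cluster. Let $\delta_{\rm row}$ and $\delta_{\rm col}$ be the largest distances of a vector $\tau_x$ from its root vector, in rows and in columns respectively. By (5.2), the terms within clusters fall short of $\Psi_0$ by at least

$$\frac{\delta_{\rm row}^2}{O^*(H)}+\frac{\delta_{\rm col}^2}{O^*(P^5K^4)}.\tag{5.5}$$

First replace all row vectors by their root vectors. The absolute row–column couplings total $O^*(P^5K^{-3})$. For the row–row terms, use (5.3) on the part linear in the deviations and absolute values on the quadratic part. The terms between clusters change by at most

$$O^*(P^5K^{-3})\,\delta_{\rm row}+O^*(H^{-2})\,\delta_{\rm row}^2 .$$

Next replace the column vectors. By (5.3), the field of any other cluster at a column point is $O^*(D^{-4})$. The change is at most

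$$O^*(P^5D^{-4})\,\delta_{\rm col}+O^*(P^{10}H^{-4})\,\delta_{\rm col}^2 .$$

Half of (5.5) absorbs both quadratic terms. Completing squares with the other half bounds the net gain by

$$O^*(HP^{10}K^{-6})+O^*(P^{15}K^4D^{-8})=O^*(D^{-4}P^{-1}).$$

Thus (5.4) is also the unrestricted maximum. After multiplication by $q$ its error is $O^*(P^{-1})$, which is at most $\gamma$ for a polynomially large $P$. □

*Proof of Theorem 2.1.* Suppose that we can compute $F_k$ within $n^{1-\varepsilon}$. Given a $\pm1$ square grid with $n_0$ vertices and weights $w$, tile a larger grid with $T\times T$ copies of it, where $T$ is even. Let adjacent copies be mirror images, and give the edges between copies weight $-1$.

The new optimum is exactly $T^2F_k(w)$ minus the number of edges between copies. This number is clearly a lower bound, and mirrored copies of a minimizer attain it. The same is true if the large grid is closed into a torus. We thus obtain $F_k(w)$ within $n_0T^{-2\varepsilon}$, and hence to any inverse polynomial accuracy.

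Take $r=k-1$ and $A$ as in Lemma 5.1, and construct $z$ by Proposition 5.2 with $\gamma=\gamma_r/2$. Apply Theorem 4.1, with the same $R$, to three grids whose optima we compute within $R^{-5}$:

1. A single defect gives $E_0$ within $O(R^{-5})$.
2. The points $0$ and $1$, for which $\Phi_r=1$, then give $\kappa$ within $O(R^{-1})$.
3. The points $z_1,\dots,z_N$ then give $\Phi_r(z)$ within $Z^{O(1)}R^{-1}$.

For a polynomially large $R$, this determines $\mathrm{OPT}_r(A)$ within $\gamma_r$. □

## 6. Exact Optimization on Planar Graphs

By a *system* we mean finitely many homogeneous linear equations with integer coefficients, whose unknowns are unit vectors. Each equation has at most three ordinary terms, and possibly one further *private* unknown that occurs nowhere else. For example, a condition $|\alpha x+\beta y+\gamma z|=\delta$ with integer coefficients and $\delta>0$ is such an equation. A system is *planar* if the incidence graph of its equations and ordinary unknowns is planar.

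**Lemma 6.1.** *From a planar system one can construct in polynomial time a planar graph of maximum degree four and a rational $b$ such that $f\ge b$. The configurations with $f=b$ correspond to the solutions of the system, each ordinary unknown being the vector at some vertex. Every weight is $1$ or the absolute value of a product of two coefficients.*

*Proof.* Replace an equation $\sum c_jx_j=0$ by a clique with weights $|c_jc_l|$, drawing the private vertex inside if there are four vertices. The clique contributes

$$\tfrac12\Big|\sum_j|c_j|v_j\Big|^2-\tfrac12\sum_jc_j^2 .$$

Replace each ordinary unknown by a tree, so that each tree vertex has degree at most three, counting its connections to cliques. Subdivide each tree edge once. Join the tree to the clique vertex for a term $c_jx_j$ by a path of length two if $c_j>0$, and of length one if $c_j<0$. All these edges have weight one, so each is minimized exactly when its ends are opposite. Let $b$ be the sum of the constants $-\frac12\sum c_j^2$ and of $-1$ for each of these edges. □

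We now take $k=2$ and regard the unknowns as unit complex numbers. Introduce $o,o'$ with $|3o+4o'|=5$. After an orthogonal transformation, $o=1$ and $o'=i$. We give the point $e^{i\theta}$ the coordinate $t=\tan(\theta/2)$.

**Lemma 6.2.** *Consider real equations of the forms $x=1$, $x+y=z$ and $xy=z$, all of whose solutions have coordinates bounded by a given integer $b_0\ge1$. One can construct in polynomial time a system with absolutely bounded coefficients, a rational $\delta>0$, and a nominal direction for each ordinary unknown, such that:*

*(i) in every solution of the system, the coordinates $t=1+\delta x$ of designated unknowns define a solution of the real equations;*

*(ii) every solution of the real equations arises in this way, with each ordinary unknown within $15^\circ$ of its nominal direction.*

*Proof.* For a positive integer $Q$, the condition $|x+y|\ge1/Q$ holds exactly when some unit $c$ satisfies

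$$|Qx+Qy+(Q+1)c|=Q.\tag{6.1}$$

Where the inequality is strict, $c$ can locally be chosen continuously. Every inequation $x\ne-y$ below is enforced by (6.1), with a constant $Q$ to be fixed.

*Reflections and rotations.* If unit numbers satisfy $x+p+2(y+q)=0$ and $x+p\ne0$, then conjugating the equation shows that $xp=yq$. Solving for $p$, we find that

$$|x+p+2y|=2,\ \ p\ne-x\quad\Longleftrightarrow\quad p=-y\,\frac{x+2y}{y+2x},\ \ x\ne\pm y.\tag{6.2}$$

Taking $y=o$ realizes the map $S(x)=(x+2)/(2x+1)$ away from $x=\pm1$.

Add to (6.2) the conditions $|y+2p+2z|=1$ and $z\ne-p$. The same argument gives $z(p+2y)=-y(y+2p)$, which simplifies to $xz=y^2$. Conversely, $z=y^2/x$ satisfies both conditions when $x\neq\pm y$. This is Kempe's reversor. Two reversors impose $\omega z=y^2=oz'$. They realize the rotation $z'=R_\omega z=\omega z$ by an unknown $\omega$, provided that $\omega\ne z$ and $z'\ne1$.

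*Möbius maps.* Consider $g=R_\alpha SR_\beta SR_\gamma$. Transport its derivatives in the three parameters to the circle that follows the first application of $S$. They become nonzero multiples of the vector fields

$$\big(5+4\cos(\theta+\arg\beta)\big)\partial_\theta,\qquad\partial_\theta,\qquad(5-4\cos\theta)\,\partial_\theta .$$

These are independent if $\beta\ne\pm1$. The parameters are then local coordinates on the three-dimensional group of Möbius maps of the circle.

Choose $\gamma,\beta,\alpha$ in turn, avoiding finitely many values, so that $\beta\ne\pm1$ and all the inequations above hold when $g$ is evaluated at $-1$, $1$ and $i$. Call this map $g_0$, and fix $Q$ so that the corresponding inequalities are strict.

For two quadruples $(p_j)$ and $(q_j)$, impose $g(p_j)=g'(q_j)$ for $j=1,\dots,4$, where $g$ and $g'$ have unknown parameters. Any solution gives a Möbius map $h$ of the circle with $h(p_j)=q_j$.

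Conversely, suppose that such an $h$ is near the identity and $(p_j)$ is near $(-1,1,i,i)$. Then $g'=g_0$ and $g=g_0h$ give a solution. All ordinary unknowns can be chosen continuously, so on a fixed neighborhood they stay within $15^\circ$ of fixed directions.

*Arithmetic.* We use the projective method of von Staudt. The unknowns $-o,o,o'$ have coordinates $\infty,0,1$. A rational point $z=c+is$ of the circle with $cs\neq0$ is fixed by $|z-co|=|s|$ and $|z-so'|=|c|$.

Represent a small real number $\xi$ by the point $z$ with coordinate $1+\xi$, and impose $|z+o|\ge1$ to exclude $\infty$. Fix a small rational $\tau>0$. The Möbius constraints

$$(\infty,0,1,t')\mapsto(\infty,0,t,t''),\qquad(\infty,0,1,t)\mapsto(\infty,\tau,1,t')$$

impose $t''=tt'$ and $t'=(1-\tau)t+\tau$, respectively. The maps involved are near the identity when the variables are near $1$.

The identity $t_1\big((1-\tau)t_2/t_1+\tau\big)=\tau t_1+(1-\tau)t_2$ lets us impose $\xi_3=\tau\xi_1+(1-\tau)\xi_2$. Addition $\xi''=\xi+\xi'$ follows by introducing $\eta,\eta'$ with

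$$\xi=\tau\eta,\qquad\xi'=(1-\tau)\eta',\qquad\xi''=\tau\eta+(1-\tau)\eta' .$$

Multiplication follows from $\xi\xi'=(1+\xi)(1+\xi')-1-\xi-\xi'$.

These constraints always imply the stated equations. There is an absolute rational $\delta_0\in(0,\frac12)$ such that, whenever the equations hold and their arguments are at most $\delta_0$ in absolute value, the constraints can be satisfied as in (ii).

Fix the constant $\delta_0$ as a rational point, and square it repeatedly until the result $\delta$ satisfies $\delta b_0\le\delta_0$. Represent $x$ by $\xi_x=\delta x$. The three types of equations become $\xi_x=\delta$, $\xi_x+\xi_y=\xi_z$ and $\xi_x\xi_y=\delta\xi_z$. Only finitely many different coefficients have been used. □

*Proof of Theorem 2.2.* We first make the system of Lemma 6.2 planar. Draw its incidence graph with polynomially many simple crossings. Consider a crossing of edges that carry $x$ and $y$. Replacing $y$ by $-y$ in the equations below if necessary, we may assume that their nominal directions differ by at most $90^\circ$. The solutions in Lemma 6.2(ii) then satisfy $|x+y|\ge1$.

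Use local copies $x,y$ before the crossing and $x',y'$ after it, tied to the rest of their edges by two-term equations. With a new unknown $m$, impose

$$|x+y+2m|=|x+y'+2m|=|x'+y'+2m|=2,\tag{6.3}$$

$$|x+y|\ge1,\qquad|x+y'|\ge1,\qquad|x'+y'|\ge1 .$$

By (6.2), these force $y'=y$ and then $x'=x$. Conversely, a suitable $m$ exists whenever $|x+y|\ge1$. The constraints can be drawn as a fan with center $m$ and rim $y,x,y',x'$, with the inequalities along the rim. This is the cyclic order that a crossing requires, so the resulting system is planar.

For $k>2$, add unknowns $\nu_1,\dots,\nu_{k-2}$. Use equations $|3\nu_j+4z|=5$ to make them orthogonal to one another and to every ordinary unknown $z$ of the planar system. Those unknowns then lie in a common plane, and by linearity so do the private unknowns of that system.

Draw each new equation next to its unknown $z$, and draw the edges at each $\nu_j$ without mutual crossings. Every new crossing then involves two vectors $x,y$ that are required to be orthogonal. Replace it by the same fan, now with the equations

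$$3x+4y=5m,\qquad3x+4y'=5m,\qquad3x'+4y'=5m .$$

In any dimension, these are solvable exactly when $x'=x$, $y'=y$ and $x\perp y$. Lemma 6.1 now gives a graph in $\mathcal P$.

For (b), introduce variables for the intermediate results in evaluating the polynomials that define $X$. They are bounded because $X$ is compact, so the construction applies. Since $X$ is nonempty, the bound of Lemma 6.1 is attained, and the global minimizers correspond to the solutions of the system. The formula in (b) is $\tan(\theta/2)=\sin\theta/(1+\cos\theta)$.

For (a), membership in $\exists\mathbb R$ is immediate from (2.1). Abrahamsen, Adamaszek and Miltzow [2] proved that it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[\frac12,2]$. Enforce each range by an equation $(2x-1)(2-x)=s^2$. All variables and intermediate results are then bounded by an absolute constant, and the construction is a polynomial-time many-one reduction. □

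## 7. Concluding Remarks

Theorem 2.1 determines the minor-closed classes on which a fixed-rank relaxation can be solved accurately. Assume $\mathrm P\ne\mathrm{NP}$ and fix $k\ge2$. On such a class, $F_k(w)$ can be computed within $\varepsilon\sum|w_{xy}|$, in time polynomial in the input size and $1/\varepsilon$, if and only if the class has bounded treewidth. For bounded treewidth, use dynamic programming over a net of the sphere. Otherwise the class contains all square grids [19], and Theorem 2.1 applies. At rank one, planar graphs are tractable, so the boundary is different.

Theorem 4.1 explains why planarity ceases to help at rank two. Each defect has two directions of tilt, which form a binary variable. These variables interact through the surrounding grid, and their interaction graph need not be planar. The relaxation thus contains binary quadratic programs on arbitrary bipartite graphs.

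Our results concern global optima in the worst case. They are consistent with the good cuts obtained from local optima in [4], and they do not address random weights. We have also not shown $\exists\mathbb R$-hardness on the $\pm1$ grid itself. Both of these questions remain open.
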